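\documentclass[11pt,reqno]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\hs}[1]{\lVert #1\rVert_{\mathrm{HS}}}

\begin{document}

\title{A sharp dimension-free Gelfand formula for\\ Birkhoff's contraction coefficient of a stochastic matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
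This paper determines how far Birkhoff's contraction theorem for finite Markov chains, and its hyperbolic form due to Cohen and Fausti, can be improved when the second eigenvalue is known but the number of states is not. For a strictly positive stochastic matrix $P$ with Birkhoff coefficient $\tau(P)$, the rate $\tau(P^k)^{1/k}$ tends to the second largest eigenvalue modulus. We show that, for each fixed $t\in(0,1)$, the largest possible error in this limit, over matrices of all sizes with $\tau(P)\le t$, is asymptotic to
\[
\frac{t}{\sqrt{1-t^2}}\sqrt{\frac{e}{k}}\qquad\text{as }k\to\infty .
\]
The lower bound comes from doubly stochastic matrices, built from graph decompositions and finite fields, whose non-trivial eigenvalues all vanish. The same asymptotics hold in total variation. We also find the error up to absolute constants for all $k$ and $t$ simultaneously.
\end{abstract}

\section{Introduction}

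Our purpose is to measure how much the Hilbert projective metric and the spectrum can disagree about the speed of a Markov chain. Each gives a rate of convergence to equilibrium. The first is valid from the first step and is unaffected by the size of the state-space. The second is exact, but only in the long run. We ask how quickly the one approaches the other.

Birkhoff \cite{birkhoff} proved that a strictly positive matrix $P$ contracts the Hilbert metric $\mathcal H$ by the factor $\tau(P)=\tanh(\Delta(P)/4)$, where $\Delta(P)$ is the diameter of its image. Hopf's inequality \cite{hopf,eveson-nussbaum} adds that, for stochastic $P$, the second largest eigenvalue modulus $s(P)$ is at most $\tau(P)$. More recently, Cohen and Fausti \cite{cohen-fausti} showed that the bounded distance $\mathcal T=\tanh(\mathcal H/4)$ contracts by the same factor, and that it gives a sharp bound on total variation. Iterating their theorem gives the factor $\tau(P)^k$ after $k$ steps. In \cite[Prop.~A.1]{cohen-fausti} they improve the rate from $\tau(P)$ to $\tau(P^k)^{1/k}$ by grouping the steps into blocks of length $k$.

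As in Gelfand's formula for the spectral radius, these rates converge to $s(P)$. Related results are given by Marsli and Hall \cite{marsli-hall} for other ergodicity coefficients, and by Gerencs\'er and Gerencs\'er \cite{gerencser} for random products. Explicit error bounds in Gelfand's formula were found by Kozyakin \cite{kozyakin}, and spectral convergence bounds for non-reversible chains by Szehr, Reeb and Wolf \cite{szehr}, but both deteriorate with the dimension. The closest dimension-free results that we know of are Carleman's resolvent inequality \cite{carleman} and the estimates of Gil' \cite{gil}, such as $\|V^k\|\le \hs{V}^k/\sqrt{k!}$ for nilpotent $V$. For fixed $\tau(P)$ these readily give an error $O(k^{-1/2})$. They do not say what the correct constant is, or whether a positive kernel of bounded projective diameter can be this slow.

We answer both questions. The results are stated in Section~\ref{sec:main}: among chains of projective diameter at most $\Delta$, the worst error is asymptotic to $\sinh(\Delta/4)\sqrt{e/k}$ (Theorem~\ref{thm:sharp}). Thus the hyperbolic tangent of $\Delta/4$ governs a single step, while its hyperbolic sine governs the approach to the spectral rate. We also give the order of the error uniformly in both parameters (Theorem~\ref{thm:uniform}), and show that passing to total variation gains nothing (Corollary~\ref{cor:tv}).

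Section~\ref{sec:upper} contains the upper bounds. Its main point is that, once a part of bounded rank is removed, the transition kernel has Hilbert--Schmidt norm essentially at most $\sinh(\Delta/4)$. Our principal contribution is the matching construction in Section~\ref{sec:lower}. A near-extremal kernel should take essentially two values, in proportions dictated by $\Delta$, while acting as a nilpotent operator which nearly saturates the estimate of Gil'. We obtain such kernels by packing copies of a fixed algebraic building block into a complete graph. The block itself is constructed in Appendix~\ref{app:block}.

\section{Birkhoff's coefficient and the spectrum: definitions and main results}\label{sec:main}

Let $P$ be a strictly positive stochastic matrix on a finite set $E$, with stationary distribution $\pi$. Its \emph{density} is $p(x,y)=P_{xy}/\pi_y$, which has $\pi$-mean $1$ in each variable separately. Let $K$ be the operator on $L^2(\pi)$ with kernel $p-1$. The spectral radius of $K$ is $s(P)$, and the kernel of $K^k$ is $p_k-1$, where $p_k$ is the density of $P^k$.

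Birkhoff's coefficient is given by (see e.g.\ \cite[Prop.~4.1]{cohen-fausti})
\[
\tau(P)=\tanh\frac{\Delta(P)}4,\qquad \Delta(P)=\max_{x,x',y,y'}\log\frac{p(x,y)\,p(x',y')}{p(x,y')\,p(x',y)},
\]
and it is submultiplicative. By \cite[Thm.~2.6]{cohen-fausti}, for all probability vectors $\mu,\nu$,
\begin{equation}\label{eq:CF}
\mathcal T(\mu P^k,\nu P^k)\le\tau(P^k)\,\mathcal T(\mu,\nu).
\end{equation}
Equality holds for a suitable pair of Dirac measures, so the best possible improvement of the factor $\tau(P)^k$ is found by estimating $\tau(P^k)$.

\begin{notation}
Throughout, $t\in(0,1)$ and
\[
R=\frac{1+t}{1-t},\qquad S=\frac{R-1}{2\sqrt R}=\frac{t}{\sqrt{1-t^2}}.
\]
If $t=\tanh(\Delta/4)$, then $S=\sinh(\Delta/4)$. We write $\|\cdot\|$ for $L^2$ and operator norms, $\hs{\cdot}$ for the Hilbert--Schmidt norm, $(\phi\otimes\psi)(x,y)=\phi(x)\psi(y)$, and $[n]=\{1,\dots,n\}$. Under $\E$, the points $x,x',y,y'$ are independent with law $\pi$.
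\end{notation}

In this notation, $\tau(P)\le t$ if and only if
\begin{equation}\label{eq:cross}
p(x,y)\,p(x',y')\le R^2\,p(x,y')\,p(x',y)\qquad\text{for all }x,x',y,y'.
\end{equation}
In particular, $\max p\le R\min p$ is sufficient for $\tau(P)\le t$.

\begin{defn}[Worst-case error]
For $k\ge1$, let
\[
\err_k(t)=\sup\big\{\tau(P^k)^{1/k}-s(P)\,:\,\tau(P)\le t\big\},
\]
where $P$ ranges over strictly positive stochastic matrices of all sizes. Let $\err^0_k(t)$ be the same supremum restricted to matrices with $s(P)=0$.
\end{defn}

The quantity inside the supremum is non-negative, by Hopf's inequality for $P^k$.

\begin{thm}\label{thm:sharp}
For every $t\in(0,1)$,
\[
\lim_{k\to\infty}\sqrt k\,\err_k(t)=\lim_{k\to\infty}\sqrt k\,\err^0_k(t)=\frac{\sqrt e\;t}{\sqrt{1-t^2}}.
\]
The limit is unchanged if, in addition to $s(P)=0$, we require $P$ to be doubly stochastic with $\max P_{xy}\le R\min P_{xy}$.
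\end{thm}

In other words, uniformly over chains with $\tau(P)\le t$,
\[
\mathcal T(\mu P^k,\nu P^k)\le\Big(s(P)+(1+o(1))\,S\sqrt{e/k}\Big)^k\,\mathcal T(\mu,\nu),
\]
and this is false if $S$ is replaced by any smaller number. At the cost of the sharp constant, we also have a non-asymptotic statement.

\begin{thm}\label{thm:uniform}
There is an absolute constant $C$ such that, for all $k\ge1$ and $t\in(0,1)$,
\[
\frac1{20}\min\Big\{t,\frac S{\sqrt k}\Big\}\le\err^0_k(t)\le\err_k(t)\le C\min\Big\{t,\frac S{\sqrt k}\Big\}.
\]
Moreover, if $\tau(P)\le t$ and $k\ge3$, then
\begin{equation}\label{eq:explicit}
\tau(P^k)\le\frac{k}{1-t^2}\bigg(s(P)+S\sqrt{\frac{6e}{k-2}}\bigg)^{k}.
\end{equation}
\end{thm}

The upper bounds in both theorems are proved in Section~\ref{sec:upper}, and the lower bounds in Section~\ref{sec:lower}. The examples depend on $k$, as they must: a fixed matrix with $s(P)=0$ reaches equilibrium in finitely many steps.

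\subsection{Comparisons with $L^2$ and total variation}

We will use twice the observation that
\begin{equation}\label{eq:sup}
\tau(P^k)\le\max|p_k-1|.
\end{equation}
Indeed, if the right-hand side is $\varepsilon<1$, then $\max p_k/\min p_k\le(1+\varepsilon)/(1-\varepsilon)$.

\begin{lemma}\label{lem:compare}
Suppose that $\tau(P)\le t$. Then $R^{-2}\le p\le R^2$, and
\[
\|K^k\|\le\tau(P^k)\quad(k\ge1),\qquad \tau(P^k)\le4S^2(1+S^2)\,\|K^{k-2}\|\quad(k\ge2).
\]
\end{lemma}

\begin{proof}
The adjoint $P^*$ has density $p(y,x)$, so $\tau(P^*)=\tau(P)$. By Hopf's inequality, $\|K\|^2=s(P^*P)\le\tau(P)^2$. Applying this to $P^k$ gives the first estimate.

Averaging \eqref{eq:cross} over $x'$ shows that each row $p(x,\cdot)$ takes values in an interval $[l,R^2l]$. Since its mean is $1$, it lies in $[R^{-2},R^2]$, and its variance is at most
\[
(R^2l-1)(1-l)\le\frac{(R^2-1)^2}{4R^2}=4S^2(1+S^2).
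\]
The same holds for columns. The second estimate now follows from \eqref{eq:sup} and the identity $p_k(x,y)-1=\langle p(x,\cdot)-1,\,K^{k-2}(p(\cdot,y)-1)\rangle$.
\end{proof}

\begin{corollary}\label{cor:tv}
Theorem~\ref{thm:sharp} remains true if $\tau(P^k)$ is replaced, in the definitions of $\err_k$ and $\err^0_k$, by $d_k(P)=\max_{x\in E,\,A\subseteq E}|P^k(x,A)-\pi(A)|$.
\end{corollary}

\begin{proof}
By \cite[Thm.~5.1]{cohen-fausti}, $|\mu(A)-\nu(A)|\le\mathcal T(\mu,\nu)$, so \eqref{eq:CF} gives $d_k(P)\le\tau(P^k)$. On the other hand, $p_{k+1}(x,y)-1=\sum_z(P^k_{xz}-\pi_z)p(z,y)$, so \eqref{eq:sup} gives $\tau(P^{k+1})\le R^2d_k(P)$. It remains to take $k$-th roots and apply Theorem~\ref{thm:sharp}, noting that $k^{1/k}\to1$.
\end{proof}

\begin{rmk}
Non-reversibility is essential. For reversible $P$ we have $\|K^{k-2}\|=s(P)^{k-2}$, and Lemma~\ref{lem:compare} bounds the error by $O(1/k)$ for fixed $t$.
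\end{rmk}

\begin{exmp}
The contraction theorem of \cite{cohen-fausti} holds on any proper closed convex cone, but our upper bounds do not. On the cone $\{(a,\xi)\in\R\times\R^n:a\ge|\xi|\}$, let $L(a,\xi)=(a,tJ\xi)$, where $J$ is a nilpotent Jordan block. For $k<n$, the image under $L^k$ of the section $\{a=1\}$ lies in the centred ball of radius $t^k$ and contains one of its diameters. Hence $\tau(L^k)=t^k$, although all eigenvalues but one vanish.
\end{exmp}

\section{Upper bounds on the contraction rate}\label{sec:upper}

In this section $\tau(P)\le t$ and $s=s(P)$. We first control the Hilbert--Schmidt norm of $K$, and then use it to control the powers of $K$.

\subsection{Projective diameter and Hilbert--Schmidt norm}

\begin{lemma}\label{lem:hs}
We have $\hs K^2\le6S^2$.
\end{lemma}

\begin{proof}
Let $H=\E\,p(x,y)^2=1+\hs K^2$, and put $a=\sqrt{p(x,y)p(x',y')}$ and $b=\sqrt{p(x,y')p(x',y)}$. Then $\E a^4=\E b^4=H^2$. By the AM--GM inequality,
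\[
a^3b\le\tfrac12\,p(x,y)p(x',y')\big(p(x,y)p(x,y')+p(x',y')p(x',y)\big).
\]
Since $p$ has mean $1$ in each variable, this gives $\E a^3b\le H$, and by symmetry $\E ab^3\le H$. By \eqref{eq:cross}, $\gamma=\frac12(a/b+b/a)$ is at most $\frac12(R+1/R)=1+2S^2$, so
\[
\frac{a^4+b^4}{a^3b+ab^3}=2\gamma-\frac1\gamma\le3\gamma-2\le1+6S^2.
\]
Multiplying out and taking expectations gives $H^2\le(1+6S^2)H$.
\end{proof}

The constant $6$ cannot simply be replaced by $1$. For the $3\times3$ circulant density with first row $(1,1+b,1-b)$, we have $\hs K^2=2b^2/3$, while $\tau(P)^2\sim9b^2/16$ as $b\to0$. However, any excess is confined to boundedly many dimensions.

\begin{prop}\label{prop:tail}
For every $\varepsilon>0$ there is an integer $r\ge1$, depending only on $t$ and $\varepsilon$, such that $K=F+N$ with $\operatorname{rank}F\le r$, $\|F\|\le1$ and $\hs N^2\le S^2+\varepsilon$.
\end{prop}

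\begin{proof}
Fix $\eta\in(0,1)$. Constants implicit in $O(\cdot)$ depend only on $t$. Split $[R^{-2},R^2]$ into disjoint intervals $I_1,\dots,I_J$ of length at most $\eta$, and let $w_j=\one_{\{p\in I_j\}}$. Given a partition of $E$, a \emph{block} is a product of two classes, and a bar denotes the $\pi\otimes\pi$-average over each block. By the weak regularity lemma of Frieze and Kannan \cite{frieze-kannan}, for each $\delta>0$ there is a partition into at most $r=4^{\lceil1/\delta^2\rceil}$ classes with
\begin{equation}\label{eq:FK}
\big|\E[(w_j-\bar w_j)(x,y)f(x)g(y)]\big|\le\delta\qquad\text{for all $j$ and all }f,g:E\to[0,1].
\end{equation}
(If \eqref{eq:FK} fails, it fails for two indicator functions. Refining by them increases $\sum_j\E\bar w_j^2\le1$ by more than $\delta^2$.) Let $F$ and $N$ have kernels $\bar p-1$ and $p-\bar p$. Then $F$ is a compression of $K$, of rank at most $r$ and norm at most $1$.

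\emph{Step 1: ranges on blocks.} Call $j$ \emph{heavy} on a block if $\bar w_j\ge\eta/J$ there. On each block, let $[l,h]$ be the smallest closed interval containing $\bar p$ and all $I_j$ with $j$ heavy. We regard $l$ and $h$ as functions on $E\times E$. The other intervals have total conditional probability at most $\eta$, so each of $l,h$ is within $O(\eta)$ of a heavy interval. The variance of $p$ on a block is $(h-\bar p)(\bar p-l)-\overline{(h-p)(p-l)}$. Writing $u=\bar p-l\ge0$, we obtain
\begin{equation}\label{eq:variance}
\hs N^2\le\E[(h-\bar p)u]+O(\eta).
\end{equation}

Call $(j_1,j_2,j_3,j_4)$ \emph{forbidden} if $a_1a_2>R^2a_3a_4$ for all $a_i\in I_{j_i}$. For such indices, \eqref{eq:cross} gives
\[
w_{j_1}(x,y)\,w_{j_2}(x',y')\,w_{j_3}(x,y')\,w_{j_4}(x',y)=0.
\]
Replacing the four factors one at a time by their averages changes the expectation by at most $4\delta$, by \eqref{eq:FK}. So the probability that all four indices are heavy at their respective points is at most $\delta'=4\delta(J/\eta)^4$. Next, suppose $(i,i,j,j)$ is forbidden, and let $A\subseteq E\times E$ be the set where both $i$ and $j$ are heavy. By two applications of Cauchy--Schwarz, the probability that all four points lie in $A$ is at least $\mathbb P(A)^4$, so $\mathbb P(A)^4\le\delta'$. Choose $\delta$ small in terms of $J$ and $\eta$. Then, outside events of probability at most $\eta$,
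\begin{align}
h(x,y)\,h(x',y')&\le R^2\,l(x,y')\,l(x',y)+O(\eta),\label{eq:hl4}\\
h(x,y)&\le R\,l(x,y)+O(\eta).\label{eq:hl1}
\end{align}
As $h-\bar p=(h-l)-u$, we deduce from \eqref{eq:variance} and \eqref{eq:hl1} that
\begin{equation}\label{eq:variance2}
\hs N^2\le(1-R^{-1})\,\E[hu]-\E[u^2]+O(\eta).
\end{equation}

\emph{Step 2: a Perron--Frobenius estimate.} We may assume $u\not\equiv0$. Let $L$ and $U$ be the operators with kernels $l$ and $u$. Each column of $LU^*$ and of $L^*U$ is either zero or strictly positive, and neither matrix is zero. They therefore have strictly positive Perron eigenfunctions $f$ and $g$ respectively. Their Perron eigenvalue $\lambda>0$ is the same, because $L^*U$ has the spectrum of $UL^*=(LU^*)^*$. By Cauchy--Schwarz,
\[
\E_{x',y'}\Big[\sqrt{l(x,y')l(x',y)}\sqrt{f(x')g(y')}\,u(x',y')\Big]\le\sqrt{LU^*f(x)\;L^*Ug(y)}=\lambda\sqrt{f(x)g(y)}.
\]
By the Schur test, the symmetric kernel $\sqrt{l(x,y')l(x',y)}$ has norm at most $\lambda$ on $L^2(E\times E,\,u\,\mathrm d\pi\,\mathrm d\pi)$. Testing it against $\sqrt h$ and using \eqref{eq:hl4}, we find $\E[hu]^2\le R\lambda\,\E[hu]+O(\eta)$. Hence $\E[hu]\le R\lambda+O(\sqrt\eta)$.

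Normalise $\|f\|=1$ and put $\xi=\|U^*f\|$, so that $\xi^2\le\E[u^2]$. The operator $L+U$ has kernel $\bar p$, and so has norm at most $1$. Thus
\[
\lambda=\langle L^*f,U^*f\rangle=\langle(L+U)^*f,U^*f\rangle-\xi^2\le\xi-\xi^2.
\]
Substituting in \eqref{eq:variance2},
\[
\hs N^2\le(R-1)\xi-R\xi^2+O(\sqrt\eta)\le\frac{(R-1)^2}{4R}+O(\sqrt\eta)=S^2+O(\sqrt\eta),
\]
and it remains to take $\eta$ small.
\end{proof}

\subsection{Resolvents and powers}

The next lemma is a variant of the determinant estimates of Carleman and Gil'. We need it to tolerate a perturbation of bounded rank, and to account for the part of the Hilbert--Schmidt norm taken up by the eigenvalues.

\begin{lemma}\label{lem:resolvent}
Let $K=F+N$, where $\operatorname{rank}F\le r$ and $\|F\|\le1$ (the case $r=0$ is allowed). Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $K$. For $v>0$ put
\[
\chi=\hs N^2+2r(s+v),\qquad A=\frac{\sqrt e}{v}\Big(\frac{\sqrt e\,(1+s+v)}{v}\Big)^r.
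\]
\begin{enumerate}[label=(\roman*)]
\item For each $\zeta\in\mathbb C$ with $|\zeta|=s+v$ there are $w_i\ge0$ such that $\sum_i(w_i+|\lambda_i|^2)\le\chi$ and
\[
\|(\zeta-K)^{-1}\|\le A\prod_{i}\Big(1+\frac{w_i}{|\zeta-\lambda_i|^2}\Big)^{1/2}.
\]
\item If $j\ge1$ and $\chi\le jv^2$, then $\|K^j\|\le A(s+v)(s+\sqrt e\,v)^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an orthonormal basis in which $K$ is triangular. Let $n_i$ be the squared norm of the $i$-th row of $N$, and set $w_i=n_i-|\lambda_i|^2+2|\zeta||F_{ii}|$. Then $w_i\ge0$, because $n_i\ge|\lambda_i-F_{ii}|^2$. The bound on the sum holds because $\sum_i|F_{ii}|$ is at most the trace norm of $F$, which is at most $r$. The $i$-th row of $\zeta-N$ has squared norm
\[
|\zeta-\lambda_i|^2+n_i-|\lambda_i|^2+2\operatorname{Re}(\bar\zeta F_{ii})\le|\zeta-\lambda_i|^2+w_i=:D_i^2.
\]
Let $D=\operatorname{diag}(D_i)$, $X=D^{-1}(\zeta-N)$ and $Y=D^{-1}(\zeta-K)$. Since $D_i\ge v$ and $\operatorname{rank}(X-Y)\le r$, the singular values satisfy $\sigma_1(Y)\le(1+s+v)/v$ and $\sigma_{i+r}(Y)\le\sigma_i(X)$. Since $\hs X^2\le n$, the AM--GM inequality gives $\prod_{i<n-r}\sigma_i(X)\le e^{(r+1)/2}$, an empty product being $1$. Part (i) now follows from
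\[
\|(\zeta-K)^{-1}\|\le\frac{\|Y^{-1}\|}v=\frac{\prod_{i<n}\sigma_i(Y)}{v\,|\det Y|},\qquad|\det Y|=\prod_i\frac{|\zeta-\lambda_i|}{D_i}.
\]

For (ii), we claim that if $w\ge0$, $0\le\lambda\le s$ and $b=s+v-\lambda$, then
\[
\log\Big(1+\frac w{b^2}\Big)\le\frac{w+\lambda^2}{v(s+v)}.
\]
By scaling we may take $v=1$, so that $b\ge1$. The left-hand side is then at most
\[
\log\Big(1+\frac wb\Big)=\log\frac{b+w}{b+\lambda}+\log\Big(1+\frac\lambda b\Big)\le\frac{w-\lambda}{b+\lambda}+\frac\lambda b=\frac{w+\lambda^2/b}{s+1},
\]
which proves the claim. The product in (i) is therefore at most $e^{j\theta/2}$, where $\theta=v/(s+v)$. Cauchy's integral formula gives $\|K^j\|\le A(s+v)^{j+1}e^{j\theta/2}$. Finally, $e^{\theta/2}\le1+(\sqrt e-1)\theta$ by convexity, so $(s+v)e^{\theta/2}\le s+\sqrt e\,v$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:uniform}]
Let $k\ge3$. By Lemma~\ref{lem:hs} we may apply Lemma~\ref{lem:resolvent}(ii) with $r=0$, $j=k-2$ and $v=S\sqrt{6/j}$. Since $\sqrt e\,(s+v)/v\le(s+\sqrt e\,v)^2/v^2$, Lemma~\ref{lem:compare} yields
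\[
\tau(P^k)\le\frac{4S^2(1+S^2)}{v^2}(s+\sqrt e\,v)^k\le k(1+S^2)(s+\sqrt e\,v)^k,
\]
which is \eqref{eq:explicit}. We always have $\err_k(t)\le t$, and this suffices if $k\le2$ or $k\le S^2$. Otherwise $(k(1+S^2))^{1/k}\le(2k^2)^{1/k}=1+O(k^{-1/2})$. As $s\le t\le S$, it follows from \eqref{eq:explicit} that $\err_k(t)\le CS/\sqrt k$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sharp}]
Fix $\varepsilon>0$, take $r$ from Proposition~\ref{prop:tail}, and let $s_0=\varepsilon/(4r)$. Below, $C$ depends only on $t$ and $\varepsilon$, and $k$ is large in terms of these.

Suppose $s\le s_0$. Take $j=k-2$ and $v^2=(S^2+2\varepsilon)/j$. Then $v\le s_0$, so $\chi\le S^2+2\varepsilon=jv^2$. Lemmas~\ref{lem:compare} and~\ref{lem:resolvent}(ii) give $\tau(P^k)\le k^C(s+\sqrt e\,v)^k$.

Suppose instead $s>s_0$. Apply Lemma~\ref{lem:resolvent}(i) to the trivial decomposition $N=K$, with rank bound $0$ and $v=1/k$. Here $\chi\le6S^2$. At most $24S^2/s_0^2$ eigenvalues have modulus above $s_0/2$, and each contributes at most $(1+6S^2k^2)^{1/2}$ to the product. The others together contribute at most $\exp(12S^2/s_0^2)$. Cauchy's formula and Lemma~\ref{lem:compare} give $\tau(P^k)\le k^C(s+1/k)^k$.

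Since $k^{C/k}=1+o(k^{-1/2})$, we conclude that $\limsup_k\sqrt k\,\err_k(t)\le\sqrt{e(S^2+2\varepsilon)}$. Now let $\varepsilon\to0$.
\end{proof}

\section{Slowly contracting chains with trivial spectrum}\label{sec:lower}

Both of our constructions have the following form. On a finite probability space $(E,\pi)$ we choose real orthonormal functions $\Phi_1,\Phi_2,\dots$ of mean zero, and a strictly upper triangular matrix $V$, and we set
\begin{equation}\label{eq:scheme}
p=1+\sum_{i<j}V_{ij}\,\Phi_i\otimes\Phi_j.
\end{equation}
Provided that $p>0$ and $\max p\le R\min p$, the matrix $P_{xy}=p(x,y)\pi_y$ is stochastic with stationary distribution $\pi$. It satisfies $\tau(P)\le t$ and $s(P)=0$, and $\tau(P^k)\ge\|V^k\|$ by Lemma~\ref{lem:compare}. The difficulty is to keep the sum in \eqref{eq:scheme} pointwise small. To this end we give each state a \emph{colour}, and arrange that each ordered pair of colours sees only a small part of $V$.

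\subsection{The correct order of magnitude}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:uniform}]
Let $n=\lceil1/(1-t)\rceil$ and $q=\lfloor\sqrt{k/n}\rfloor+1$. On $\{0,\dots,n\}$, give mass $1/4$ to the point $0$ and mass $3/(4n)$ to each other point. Let $\gamma=1+2\one_{\{0\}}$ and
\[
h_i=\frac{2n\one_{\{i\}}-\gamma}{\sqrt{3n}},\qquad i\in[n].
\]
Direct computation shows that these functions are orthonormal with mean zero. Expanding the products shows that $\sum_{i\le n}h_i\otimes h_i$ and $\sum_{i<n}h_i\otimes h_{i+1}$ take values in $[-2,5n]$.

Let $c_1,\dots,c_{q^2}$ be a de Bruijn cycle: each ordered pair in $[q]^2$ occurs exactly once as $(c_a,c_{a+1})$, with indices read cyclically. A state consists of a uniform colour $c\in[q]$ and variables $\xi_1,\dots,\xi_{q^2}$ with the law above, all independent. The functions $\sqrt q\,\one_{\{c=c_a\}}h_i(\xi_a)$ are orthonormal with mean zero. List them as $\Phi_1,\dots,\Phi_{nq^2}$ in the lexicographic order of $(i,a)$, and put
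\[
B=\frac1q\sum_{j<nq^2}\Phi_j\otimes\Phi_{j+1},\qquad p=1+\frac t{10}B.
\]
For each pair of colours exactly one value of $a$ contributes, so $-2\le B\le5n$. As $n\le2/(1-t)$, we get $1/(1+t)\le p\le1/(1-t)$, and hence $\max p\le R\min p$. Since $k<nq^2$,
\[
\tau(P^k)^{1/k}\ge\frac t{10q}\ge\frac{t}{20\max\{1,\sqrt{k(1-t^2)}\}}=\frac1{20}\min\Big\{t,\frac S{\sqrt k}\Big\}.\qedhere
\]
\end{proof}

\subsection{The sharp constant}

The example above loses a constant in two places. Its density does not have the largest permitted variance $S^2$, and a plain shift misses the estimate of Gil' by a factor $\sqrt e$ per step. We will replace the shift by a matrix which allows a jump of length $j$ with weight $a^{j-1}$, where $a$ is close to $1$. This requires kernels $B_{uv}$ between many pairs of layers $u,v$ which share their singular vectors, and whose values have a prescribed distribution. The following proposition, proved in Appendix~\ref{app:block}, supplies them. From now on, all finite sets carry the uniform measure.

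\begin{prop}[Building block]\label{prop:block}
Let $n\ge2$, and let $f:\F_3^n\to\R$ be even, non-zero and of mean zero. Let $M\ge1$ be an integer, and let $a,\varepsilon\in(0,1)$. Then there exist an integer $d\ge1$, a number $\beta>0$, numbers
\[
\beta_{ij}\in[\beta a^{j-1},(1+\varepsilon)\beta a^{j-1}]\qquad(i\in[d],\ j\in[M]),
\]
finite sets $Z$ and $Y_u$, and real functions $\phi_{u,1},\dots,\phi_{u,d}$ on $Z\times Y_u$, all periodic in $u\in\Z$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For each $u$ the functions $\phi_{u,i}$ are orthonormal, and $\phi_{u,i}(z,\cdot)$ has mean zero for every $z\in Z$.
\item For $j=|u-v|\in[M]$, let $B_{uv}=\sum_{i}\beta_{ij}\,\phi_{u,i}\otimes\phi_{v,i}$. There is an equivalence relation $D_{uv}=D_{vu}\subseteq Z\times Z$ such that the function $B_{uv}((z,\cdot),(z',\cdot))$ on $Y_u\times Y_v$ has the same distribution as $f$ if $(z,z')\in D_{uv}$, and vanishes otherwise.
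\end{enumerate}
\end{prop}

Computing the mean square of $B_{uv}$ in two ways, and writing $b=|Z|\beta$, we obtain
\begin{equation}\label{eq:support}
|D_{uv}|\,\|f\|^2=|Z|^2\sum_i\beta_{ij}^2\le(1+\varepsilon)^2\,d\,b^2a^{2(j-1)}.
\end{equation}

To use every pair of distinct colours exactly once, we appeal to Wilson's theorem \cite{wilson}: if $\Gamma$ is a finite simple graph with $|\Gamma|\ge1$ edges, then for all sufficiently large $q\equiv1\pmod{2|\Gamma|}$, the edges of the complete graph on $[q]$ can be partitioned into copies of $\Gamma$. The idea of attaching orthogonal labels to the blocks of a design is familiar from Steiner equiangular tight frames \cite{steiner}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
\emph{Step 1: the values.} Take $R'\in(1,R)$ and a set $A=-A\subset\F_3^n$ of density $\alpha\in(0,1)$, and define $f$ by
\[
1+f=\frac{1+(R'-1)\one_A}{1+(R'-1)\alpha}.
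\]
Then $f$ is even and has mean zero, $1+f$ takes two positive values with ratio $R'$, and
\[
\|f\|^2=\frac{(R'-1)^2\alpha(1-\alpha)}{(1+(R'-1)\alpha)^2}.
\]
At $R'=R$ and $\alpha=1/(R+1)$ this expression equals $S^2$. Symmetric subsets of $\F_3^n$ of every size exist, so we can make $\|f\|$ as close to $S$ as we wish.

Fix such an $f$, fix $M,a,\varepsilon$, and apply Proposition~\ref{prop:block}. Put
\[
W=\sum_{j=1}^Ma^{2(j-1)},\qquad\rho=\frac1W\sum_{j=1}^Mj\,a^{2(j-1)}.
\]

\emph{Step 2: packing.} Let $m\ge1$, to be chosen in Step 4. Let $\Gamma$ be the graph on $\{0,\dots,m\}\times Z$ which joins $(u,z)$ to $(v,z')$ when $|u-v|\in[M]$ and $(z,z')\in D_{uv}$. It has no isolated vertices, and by \eqref{eq:support}
\begin{equation}\label{eq:edges}
|\Gamma|\le(1+\varepsilon)^2\,m\,d\,b^2W/\|f\|^2.
\end{equation}
Call $q$ \emph{admissible} if $q\equiv1\pmod{2|\Gamma|}$ and $q$ is large enough for Wilson's theorem. For such $q$, partition the complete graph on $[q]$ into copies of $\Gamma$. We use each copy twice, once \emph{forwards} and once \emph{backwards}. This gives $q(q-1)/|\Gamma|$ oriented copies $\gamma$, each with an embedding $\iota_\gamma$ of the vertices of $\Gamma$ in $[q]$.

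A state $x$ consists of a colour $c\in[q]$ and labels $y_{\gamma,u}\in Y_u$, for all $\gamma$ and $0\le u\le m$. Define
\[
\Phi_{\gamma,i,u}(x)=\sqrt{q/|Z|}\,\sum_{z\in Z}\one_{\{c=\iota_\gamma(u,z)\}}\,\phi_{u,i}(z,y_{\gamma,u}).
\]
By Proposition~\ref{prop:block}(i), these functions have mean zero given $c$, and those with the same $(\gamma,u)$ are orthonormal. Those with different $(\gamma,u)$ are independent given $c$, so the whole family is orthonormal. Let
\[
B=\frac{|Z|}q\sum_{\gamma}\sum_{i}\sum_{u,v}\beta_{i,|u-v|}\,\Phi_{\gamma,i,u}\otimes\Phi_{\gamma,i,v},
\]
where the last sum is over $v-u\in[M]$ if $\gamma$ is forwards, and over $u-v\in[M]$ if it is backwards.

Consider two states $x,x'$ with colours $c,c'$. After summing over $i$, the contribution of $(\gamma,u,v)$ to $B(x,x')$ vanishes unless $c=\iota_\gamma(u,z)$ and $c'=\iota_\gamma(v,z')$ for some $(z,z')\in D_{uv}$. In that case it is $B_{uv}((z,y_{\gamma,u}),(z',y'_{\gamma,v}))$, which is a value of $f$. If $c\ne c'$, this happens for exactly one triple $(\gamma,u,v)$, and if $c=c'$ it never happens. Therefore
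\begin{equation}\label{eq:range}
\min f\le B\le\max f.
\end{equation}

We call each family $(\Phi_{\gamma,i,u})_{0\le u\le m}$ a \emph{lane}, and order it according to the orientation of $\gamma$. There are $L=dq(q-1)/|\Gamma|$ lanes. On each of them the matrix of $B$ is non-negative and strictly upper triangular. For $j\in[M]$, the entries on its $j$-th superdiagonal are at least $ba^{j-1}/q$.

\emph{Step 3: joining the lanes.} Number the lanes $1,\dots,L$, and let $\Phi^-_j$ and $\Phi^+_j$ be the first and last functions in lane $j$. Each is supported on at most $|Z|$ colours and is bounded by $C_0\sqrt q$. By periodicity, $C_0$ does not depend on $m$ or $q$.

Say that distinct $j,j'<L$ \emph{conflict} if the supports of $\Phi^+_j$ and $\Phi^+_{j'}$, or those of $\Phi^-_{j+1}$ and $\Phi^-_{j'+1}$, have a colour in common. A colour lies in fewer than $q$ copies of $\Gamma$, and so meets fewer than $2dq$ lanes. Each $j$ thus has fewer than $q'=4d|Z|q$ conflicts. Choosing greedily, we find $\kappa:[L-1]\to[q']$ which takes different values on conflicting indices.

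Enlarge the state by a coordinate $\tilde c\in[q']$ and signs $\epsilon_1,\dots,\epsilon_{L-1}\in\{\pm1\}$, and let $\omega_j=\sqrt{q'}\,\one_{\{\tilde c=\kappa(j)\}}\epsilon_j$. Together with the $\Phi_{\gamma,i,u}$, these form an orthonormal family of mean zero. Set
\[
J=\sum_{j<L}\Phi^+_j\otimes\omega_j+\sum_{j<L}\omega_j\otimes\Phi^-_{j+1}.
\]
At any point, each of the two sums has at most one non-zero term, so $|J|\le2C_0\sqrt{qq'}=4C_0\sqrt{d|Z|}\,q$. By \eqref{eq:range} and because $R'<R$, there is $\delta>0$, \emph{independent of $m$ and $q$}, such that
\[
p=1+B+\frac\delta qJ
\]
is positive and satisfies $\max p\le R\min p$. In the order lane $1$, $\omega_1$, lane $2$, $\omega_2,\dots$, this density has the form \eqref{eq:scheme} with $V\ge0$. The resulting matrix $P$ is doubly stochastic, since $\pi$ is uniform.

\emph{Step 4: counting paths.} For integers $\ell,m\ge1$, let
\[
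\Sigma(\ell,m)=\sum_{\substack{j_1+\dots+j_\ell=m\\ j_i\in[M]}}\ \prod_{i=1}^\ell a^{j_i-1}=W^\ell a^{\ell-m}\,\mathbb P(\xi_1+\dots+\xi_\ell=m),
\]
where the $\xi_i$ are independent with $\mathbb P(\xi_i=j)=a^{2(j-1)}/W$ for $j\in[M]$. By the law of large numbers and the pigeonhole principle, there are integers $m_\ell\sim\rho\ell$ at which this probability is at least $1/(2M\ell)$. Hence $\Sigma(\ell,m_\ell)^{1/\ell}\to Wa^{1-\rho}$. Put $T=(1-\varepsilon)\,bWa^{1-\rho}$. Since $\delta$ does not depend on $m$, we can now fix $\ell$ and $m=m_\ell$ with
\[
m\le(1+\varepsilon)\rho\ell,\qquad b^\ell\,\Sigma(\ell,m)\ge T^\ell\max\{1,T^2/\delta^2\}.
\]

Let $k_q=L\ell+2(L-1)$. In the upper right entry of $V^{k_q}$, keep only the paths which cross each lane in exactly $\ell$ steps. As $V\ge0$, this gives
\begin{equation}\label{eq:paths}
\tau(P^{k_q})\ge\|V^{k_q}\|\ge q^{-k_q}\big(b^\ell\,\Sigma(\ell,m)\big)^L\delta^{2(L-1)}\ge(T/q)^{k_q}.
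\end{equation}
Moreover, by \eqref{eq:edges},
\begin{equation}\label{eq:length}
k_q\ge L\ell\ge\frac{q(q-1)\,\|f\|^2}{(1+\varepsilon)^3\rho\,Wb^2}.
\end{equation}

\emph{Step 5: taking limits.} Given a large $k$, let $q$ be the least admissible number with $k_q\ge k$. The admissible numbers have bounded gaps and $k_q$ is a quadratic polynomial in $q$, so $k_q-k=O(\sqrt k)$. Since $\tau(P^k)\ge\tau(P^{k_q})$, \eqref{eq:paths} gives
\[
\tau(P^k)^{1/k}\ge(T/q)^{k_q/k}=(1+o(1))\,T/q.
\]
Combining this with \eqref{eq:length}, we see that $b$ cancels, and
\[
\liminf_{k\to\infty}\sqrt k\,\err^0_k(t)\ge\frac{1-\varepsilon}{(1+\varepsilon)^{3/2}}\,\|f\|\,\sqrt{\frac W\rho}\;a^{1-\rho}.
\]
Let $\varepsilon\to0$ and $M\to\infty$. Both $W$ and $\rho$ tend to $1/(1-a^2)$, so the right-hand side tends to $\|f\|\,a^{-a^2/(1-a^2)}$. Letting $a\to1$ and $\|f\|\to S$ gives $\sqrt e\,S$. All the matrices used are doubly stochastic with $\max P_{xy}\le R\min P_{xy}$, which proves the last assertion of the theorem as well.
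\end{proof}

\begin{rmk}
The state-spaces in this construction are very large. We have not tried to find the least number of states needed to approach the bound, or the speed of convergence in Theorem~\ref{thm:sharp}.
\end{rmk}

\appendix

\section{Kernels with prescribed values and common singular vectors}\label{app:block}

In this appendix we prove Proposition~\ref{prop:block}. Let $G=\F_3^n$ and $U=\Z/(2M+1)\Z$. For $\lambda,g\in G$ write $e_\lambda(g)=\exp(2\pi\mathrm i\,\lambda\cdot g/3)$. We adjoin to $G$ a symbol $*$, which is absorbing for addition, and set $e_\lambda(*)=f(*)=0$.

Our kernels will have the form $f(g_{uv}(x,y))$, so their values are automatically correct. The task is to choose the maps $g_{uv}$ so that all Fourier components of $f$ appear with the same sign and nearly the same size.

\begin{defn}
A \emph{system} consists of finite sets $X_u$, for $u\in U$, and maps $g_{uv}:X_u\times X_v\to G\cup\{*\}$, for $u\ne v$, with the following property. For each $\lambda\ne0$ there are orthonormal families $(\phi^\lambda_{u,i})_{i\in I_\lambda}$ of complex functions on $X_u$, and real \emph{multipliers} $\alpha_\lambda(u,v)$, such that
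\begin{equation}\label{eq:system}
e_\lambda(g_{uv}(x,y))=\alpha_\lambda(u,v)\sum_{i\in I_\lambda}\phi^\lambda_{u,i}(x)\,\overline{\phi^\lambda_{v,i}(y)}.
\end{equation}
We also require that $\alpha_{-\lambda}=\alpha_\lambda$, $I_{-\lambda}=I_\lambda$ and $\phi^{-\lambda}_{u,i}=\overline{\phi^\lambda_{u,i}}$.
\end{defn}

The \emph{product} of two systems is formed by taking Cartesian products of the sets and adding the maps. Taking tensor products of the orthonormal families shows that it is a system, and that the multipliers multiply.

The first lemma lets us adjust the multipliers as a function of $\lambda$. Its two parts adapt the constructions of mutually unbiased bases from nets \cite{wocjan-beth} and from quadratic forms \cite{wootters-fields}.

\begin{lemma}\label{lem:lambda}
Let $H\ne\{0\}$ be a subspace of $G$. There are systems with values in $H$ whose multipliers equal $1$ for $\lambda\in H^\perp$, and for all other $\lambda$ and all $u\ne v$ equal
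\begin{enumerate}[label=(\alph*)]
\item $1/\ell$, where $\ell\ge|U|$ is any given prime;
\item a fixed negative number.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda\in H^\perp$, the left-hand side of \eqref{eq:system} is $1$, and we use the single function $1$. So let $\lambda\notin H^\perp$.

(a) Assign to the elements of $U$ distinct directions in the plane $\F_\ell^2$. Let $X_u$ be the set of pairs $(\Lambda,\xi)$, where $\Lambda$ is an affine line in direction $u$ and $\xi:\Lambda\to H$ is any function. For $u\ne v$ the two lines meet in a single point $z$, and we set $g_{uv}((\Lambda,\xi),(\Lambda',\xi'))=\xi(z)-\xi'(z)$. The functions
\[
\phi^\lambda_{u,z}(\Lambda,\xi)=\sqrt\ell\,\one_{\{z\in\Lambda\}}\,e_\lambda(\xi(z)),\qquad z\in\F_\ell^2,
\]
are orthonormal, because $e_\lambda$ has mean zero on $H$. They satisfy \eqref{eq:system} with multiplier $1/\ell$.

(b) Identify $H$ with the additive group of a finite field. Let $\F_Q$ be an extension of this field with $Q\ge|U|$, and let $\operatorname{Tr}:\F_Q\to H$ be the trace. Choose distinct $t_u\in\F_Q$. Let $\mathsf N:\F_{Q^2}\to\F_Q$ be the norm, with associated non-degenerate bilinear form $\mathsf B(x,z)=\mathsf N(x+z)-\mathsf N(x)-\mathsf N(z)$. Set $X_u=\F_{Q^2}$ and
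\[
g_{uv}(x,y)=\operatorname{Tr}\frac{\mathsf N(x-y)}{t_v-t_u}.
\]
The character $\psi=e_\lambda\circ\operatorname{Tr}$ of $\F_Q$ is non-trivial, so the functions $\phi^\lambda_{u,z}(x)=\psi(\mathsf B(x,z)+t_u\mathsf N(z))$, for $z\in\F_{Q^2}$, are orthonormal. The norm vanishes only at $0$ and takes each non-zero value $Q+1$ times. Hence $\sum_z\psi(\theta\mathsf N(z))=1-(Q+1)=-Q$ for $\theta\ne0$. Completing the square, with $\theta=t_u-t_v$, gives
\[
\sum_z\phi^\lambda_{u,z}(x)\overline{\phi^\lambda_{v,z}(y)}=\sum_z\psi\big(\mathsf B(x-y,z)+\theta\mathsf N(z)\big)=-Q\,\psi\big(-\mathsf N(x-y)/\theta\big).
\]
This is \eqref{eq:system} with multiplier $-1/Q$.
\end{proof}

To adjust the multipliers as a function of $(u,v)$, we use \emph{generalized Hadamard matrices} over $G$. These are $h\times h$ matrices $(A_{ix})$ with entries in $G$, such that the difference of any two distinct rows takes each value in $G$ equally often. For such a matrix, $(h^{-1/2}e_\lambda(A_{ix}))$ is unitary for every $\lambda\ne0$. The multiplication table of the field with $|G|$ elements is an example of order $|G|$. By a theorem of Jungnickel \cite{jungnickel}, there is an example of order $2|G|$ over every elementary abelian group $G$ of odd order. Taking Kronecker sums gives all orders $|G|^i(2|G|)^j$ with $i,j\ge0$.

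\begin{lemma}\label{lem:distance}
Let $h_1,\dots,h_M$ be orders of generalized Hadamard matrices over $G$. There are a constant $C>0$ and a system with $\alpha_\lambda(u,v)=C/h_j$, for all $\lambda\ne0$ and all $u,v$ at cyclic distance $j$. In this system all the $X_u$ equal one set $Z$, and $\{g_{uv}\ne*\}=\{g_{vu}\ne*\}$ is an equivalence relation on $Z$.
\end{lemma}

\begin{proof}
Let $\Omega\subset U$, and let $A$ be a generalized Hadamard matrix of order $h$. Take $X_u=[h]$ and, for $i\in[h]$,
\[
\phi^\lambda_{u,i}(x)=e_\lambda(A_{ix})\quad(u\in\Omega),\qquad\phi^\lambda_{u,i}(x)=\sqrt h\,\one_{\{x=i\}}\quad(u\notin\Omega).
\]
If $\Omega$ contains both or neither of $u,v$, let $g_{uv}(x,y)$ be $0$ for $x=y$ and $*$ otherwise. Then \eqref{eq:system} holds with multiplier $h^{-1}$. If $u\in\Omega$ and $v\notin\Omega$, let $g_{uv}(x,y)=-g_{vu}(y,x)=A_{yx}$. Then \eqref{eq:system} holds in both directions with multiplier $h^{-1/2}$.

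When $|\Omega|=2$, the multiplier is therefore $h$ raised to the power
\[
-1+\tfrac12\one_{\{u\in\Omega\}}+\tfrac12\one_{\{v\in\Omega\}}-\one_{\{\Omega=\{u,v\}\}}.
\]
Take the product of these systems over all two-element sets $\Omega$, using the order $h_\Omega=h_j$ when the elements of $\Omega$ are at cyclic distance $j$. Since $\prod_{\Omega\ni u}h_\Omega$ does not depend on $u$, the multipliers have the stated form. Finally, $g_{uv}\ne*$ exactly when the two arguments agree in every coordinate $\Omega$ that does not separate $u$ from $v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Write $f=\sum_{\lambda\in\Theta}\hat f(\lambda)e_\lambda$, where $\Theta=-\Theta\subseteq G\setminus\{0\}$ and the coefficients are real, even and non-zero. We take the product of four groups of systems.

First, we fix the signs. For $\lambda_0\ne0$, the only non-zero vectors orthogonal to the hyperplane $\lambda_0^\perp$ are $\pm\lambda_0$. So the product of the systems of Lemma~\ref{lem:lambda}(b) for $H=\lambda_0^\perp$ and for $H=G$ has a negative multiplier at $\pm\lambda_0$, and a positive one elsewhere. Using one such product for each pair $\pm\lambda_0$ with $\hat f(\lambda_0)<0$, we get a system with $\hat f(\lambda)\alpha_\lambda>0$ for all $\lambda\in\Theta$.

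Second, we equalise the sizes. For each pair $\pm\lambda_0$ in $\Theta$, multiply by the system of Lemma~\ref{lem:lambda}(a) with $H=\lambda_0^\perp$ and a prime $\ell_{\pm\lambda_0}$. Up to a common positive factor, this multiplies $\alpha_\lambda$ by $\ell_{\pm\lambda}$ for each $\lambda\in\Theta$. Ratios of consecutive primes tend to $1$, so we can choose the primes to make the numbers $\hat f(\lambda)\alpha_\lambda$ agree within a factor $\sqrt{1+\varepsilon}$.

Third, we multiply by the system of Lemma~\ref{lem:distance}. The numbers $|G|$ and $2|G|$ generate a dense subgroup of the positive reals. Approximating each $a^{1-j}$ by an element of this subgroup and clearing denominators, we find orders $h_j$ for which the numbers $h_ja^{j-1}$ agree within a factor $\sqrt{1+\varepsilon}$.

Fourth, we multiply by the system with $X_u=G$ and $g_{uv}(x,y)=x-y$. It has multiplier $1$, with the single function $e_\lambda$.

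Write the resulting sets as $X_u=Z\times Y_u$, where $Z$ comes from the third step, and extend periodically to $u\in\Z$. Only the third step produces the value $*$; let $D_{uv}$ be its equivalence relations. The fourth step has three effects. Functions belonging to different $\lambda$ are orthogonal, each $\phi^\lambda_{u,i}(z,\cdot)$ has mean zero, and $g_{uv}((z,\cdot),(z',\cdot))$ is uniformly distributed on $G$ whenever $(z,z')\in D_{uv}$. For $|u-v|=j\in[M]$, let
\[
B_{uv}=f\circ g_{uv}=\sum_{\lambda\in\Theta}\hat f(\lambda)\,\alpha_\lambda(u,v)\sum_{i\in I_\lambda}\phi^\lambda_{u,i}\otimes\overline{\phi^\lambda_{v,i}}.
\]
The coefficient $\hat f(\lambda)\alpha_\lambda(u,v)$ depends only on $\pm\lambda$ and $j$, and lies in $[\beta a^{j-1},(1+\varepsilon)\beta a^{j-1}]$ for a suitable $\beta>0$. Finally, replace each conjugate pair $\phi^{\pm\lambda}_{u,i}$ by $\sqrt2\operatorname{Re}\phi^\lambda_{u,i}$ and $\sqrt2\operatorname{Im}\phi^\lambda_{u,i}$. This preserves orthonormality and leaves $B_{uv}$ unchanged, and relabelling these real functions by $[d]$ completes the proof.
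\end{proof}

\begin{thebibliography}{99}

\bibitem{birkhoff} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85:219--227, 1957.

\bibitem{carleman} T.~Carleman. Zur Theorie der linearen Integralgleichungen. \emph{Math. Z.}, 9:196--217, 1921.

\bibitem{cohen-fausti} S.~N.~Cohen and E.~Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413.

\bibitem{eveson-nussbaum} S.~P.~Eveson and R.~D.~Nussbaum. Applications of the Birkhoff--Hopf theorem to the spectral theory of positive linear operators. \emph{Math. Proc. Cambridge Philos. Soc.}, 117:491--512, 1995.

\bibitem{steiner} M.~Fickus, D.~G.~Mixon and J.~C.~Tremain. Steiner equiangular tight frames. \emph{Linear Algebra Appl.}, 436:1014--1027, 2012.

\bibitem{frieze-kannan} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19:175--220, 1999.

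\bibitem{gerencser} B.~Gerencs\'er and L.~Gerencs\'er. Tight bounds on the convergence rate of generalized ratio consensus algorithms. arXiv:1901.11374.

\bibitem{gil} M.~I.~Gil'. \emph{Operator Functions and Localization of Spectra}. Lecture Notes in Mathematics 1830, Springer, 2003.

\bibitem{hopf} E.~Hopf. An inequality for positive linear integral operators. \emph{J. Math. Mech.}, 12:683--692, 1963.

\bibitem{jungnickel} D.~Jungnickel. On difference matrices, resolvable transversal designs and generalized Hadamard matrices. \emph{Math. Z.}, 167:49--60, 1979.

\bibitem{kozyakin} V.~Kozyakin. On accuracy of approximation of the spectral radius by the Gelfand formula. \emph{Linear Algebra Appl.}, 431:2134--2141, 2009.

\bibitem{marsli-hall} R.~Marsli and F.~J.~Hall. Some properties of ergodicity coefficients with applications in spectral graph theory. arXiv:1911.06139.

\bibitem{szehr} O.~Szehr, D.~Reeb and M.~M.~Wolf. Spectral convergence bounds for classical and quantum Markov processes. \emph{Comm. Math. Phys.}, 333:565--595, 2015.

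\bibitem{wilson} R.~M.~Wilson. Decompositions of complete graphs into subgraphs isomorphic to a given graph. \emph{Congressus Numerantium}, XV:647--659, 1976.

\bibitem{wocjan-beth} P.~Wocjan and T.~Beth. New construction of mutually unbiased bases in square dimensions. \emph{Quantum Inf. Comput.}, 5:93--101, 2005.

\bibitem{wootters-fields} W.~K.~Wootters and B.~D.~Fields. Optimal state-determination by mutually unbiased measurements. \emph{Ann. Physics}, 191:363--381, 1989.

\end{thebibliography}

\end{document}
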